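# A Modulus of Continuity That Determines Minimax Rates in the Regular Zone for Indirect Data with Arbitrary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a function in a Besov ball $B^\sigma_{p,q}$, $1<p,q<\infty$, from an arbitrary linear transformation observed in arbitrary known Gaussian noise of level $\varepsilon$. The only condition linking the operator and the noise is that signals lie in the Cameron-Martin space. We introduce a modulus of continuity for finite families of functions and show that its square has the exact order of the minimax $L^2$ risk, provided that either quantity decays regularly with an exponent larger than $2-\min(p,q,2)$. In this range a rate is attainable if and only if a deterministic stability inequality holds for families, and Gaussian priors are least favorable up to constants. For $p=q<2$ the range cannot be enlarged. In finite dimensions a convex program yields the order of the risk in the same range, together with an estimate that attains it. We find the exact rates for two long-memory problems that need not have a wavelet-vaguelette decomposition.

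*Key words:* Besov space, correlated noise, least favorable prior, linear inverse problem, long-range dependence, minimax risk, modulus of continuity.

## 1 Introduction

Consider the recovery of a function $f$ from a noisy record of $Kf$, where $K$ is linear and the noise is Gaussian. For white noise, Donoho (1995) found the minimax rate over Besov balls when $K$ has a wavelet-vaguelette decomposition (WVD). Wang (1997) treated long-memory noise with a second WVD, under a near-orthogonality condition that makes the two decompositions fit together. Both proofs rely on the variance of an empirical coefficient having the same order as its conditional variance given all the others. The first variance gives the upper bound and the second gives the lower bound. Later work also assumes that the operator, the noise and the basis are matched in some way [Johnstone and Silverman (1997), Cohen, Hoffmann and Reiss (2004), Benhaddou et al. (2014), Johnstone and Paul (2014)]. This leaves open what determines the rate when they are not.

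In this paper we answer the question for $1<p,q<\infty$ and rate exponents $r>1-p_*/2$, where $p_*=\min(p,q,2)$. We call this range the regular zone. For $p\le\min(q,2)$ it contains the whole range of smoothness in Wang's theorem. For every operator and every Gaussian noise, the minimax risk is $O(\varepsilon^{2r})$ if and only if

$$\Big\|\Big(\sum_l f_l^2\Big)^{1/2}\Big\|_{L^2}\le A\,\big\|(f_1,\dots,f_N)\big\|_{B^\sigma_{p,q}}^{\,1-r}$$

for all finite families whose images $Kf_l$ have Gram matrix at most the identity in the Cameron-Martin space. With $N=1$ this is the usual stability estimate for deterministic noise. Random noise requires the same estimate uniformly in $N$, in the manner of the inequalities of Lieb and Thirring (1976). No logarithmic factor is lost in either direction. We also treat $L^t$ losses and balls of spaces of nontrivial type, each with its own threshold.

The closest general results concern simpler targets or simpler classes. For one linear functional, the modulus of continuity determines the risk for any operator and any convex class [Donoho and Liu (1991), Donoho (1994)]. For the whole function, Donoho, Liu and MacGibbon (1990) reduced diagonal problems to hardest rectangular subproblems. For arbitrary operators, Gaussian priors are nearly least favorable on ellipsoids [Pathak, Wainwright and Xiao (2024), following Pinsker (1980)]. The same holds up to logarithms on a class of sets that includes $\ell^p$ balls with $p\ge2$ [Juditsky and Nemirovski (2018)]. In those cases linear estimates are nearly minimax, whereas for $p<2$ they can miss the rate.

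Juditsky and Nemirovski (2020) built nonlinear estimates for general operators by convex programming and proved near optimality in special cases. For direct observations, Neykov (2023) characterized the risk over convex sets by local entropy, and Pathak and Zhivotovskiy (2026) related it to Gaussian widths. We know of no earlier characterization of the exact order for $p<2$ and a general operator.

Our approach replaces the WVD by a decomposition that always exists. We diagonalize the error covariance of a Bayes estimate relative to the noise. The error has sub-Gaussian marginals, so Hölder's inequality bounds the Besov norm of the Gaussian vector carried by each spectral block. The modulus then bounds the loss of each block, and these bounds are summable in the regular zone.

Section 2 states the model and Section 3 defines the modulus and gives examples. The results are in Section 4 and their proofs in Section 5.

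## 2 Gaussian Noise Model

Fix $2\le t<\infty$. Let $X$ be a normed space continuously embedded in a separable space $L^t$, and let $\mathcal F$ be its unit ball. Let $\mathcal H$ be the separable Cameron-Martin space of the noise, and let $K:X\to\mathcal H$ be linear, not necessarily bounded. We observe

$$Y(h)=\langle Kf,h\rangle_{\mathcal H}+\varepsilon Z(h),\qquad h\in\mathcal H, \tag{1}$$

where $Z$ is centered Gaussian with $EZ(h)Z(h')=\langle h,h'\rangle_{\mathcal H}$. The minimax risk is

$$R(\varepsilon)=R(\varepsilon;\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_t^2 .$$

For fractional Gaussian noise on $[0,1]$ with index $1/2\le H<1$, the norm of $\mathcal H$ is equivalent to the $L^2$ Sobolev norm of order $H-1/2$. Our $\varepsilon$ corresponds to $\epsilon^{2-2H}$ in Wang (1997). [See Schmidt-Hieber (2014) for the relation to sampled data.]

## 3 Wavelets and the Vector Modulus

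**Wavelets.** Let $\psi_\lambda$, $\lambda=(j,k)$, $j\ge0$, $0\le k<2^j$, be smooth periodic orthonormal wavelets on $[0,1]$. We count the constant function as level $j=-1$. Write $\theta_\lambda$ for the coefficients of $f$, $\theta_j$ for the vector of those at level $j$, and $|\cdot|_p$ for the $\ell^p$ norm, with $|\cdot|=|\cdot|_2$. The norm of $B^\sigma_{p,q}$ is

$$\|\theta\|=\Big(\sum_j2^{jsq}|\theta_j|_p^q\Big)^{1/q},\qquad s=\sigma+\tfrac12-\tfrac1p .$$

A sequence $\tau\ge0$ with $\|\tau\|=1$ defines probability weights on its support,

$$\nu_\lambda=2^{jsq}|\tau_j|_p^{\,q-p}\tau_\lambda^p . \tag{2}$$

If $\theta$ vanishes off this support, then $\|\theta\|$ is an iterated mean of $|\theta_\lambda|/\tau_\lambda$ under $\nu$, of order $p$ within levels and of order $q$ across levels. By Jensen's inequality,

$$\|\theta/\tau\|_{L^{\min(p,q)}(\nu)}\le\|\theta\|\le\|\theta/\tau\|_{L^{\max(p,q)}(\nu)} . \tag{3}$$

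The first inequality holds for every $\theta$.

**Mixed norms.** We say that $X$ has a mixed norm with exponents $p,q$ if

$$\|f\|_X=\|\Phi f\|_{p,q}=\Big(\sum_j\|\Phi_jf\|^q_{L^p(\mu_j)}\Big)^{1/q}$$

for some linear maps $\Phi_j$ and $\sigma$-finite measures $\mu_j$. Besov and Sobolev norms in any dimension have this form.

**The vector modulus.** For a finite family $F=(f_1,\dots,f_N)$ in $X$, let $G_F=\sum_lg_lf_l$ with independent standard normal $g_l$. Put

$$\|F\|_t=\Big\|\Big(\sum_lf_l^2\Big)^{1/2}\Big\|_t,\qquad \|F\|_X=(E\|G_F\|_X^2)^{1/2},\qquad \|KF\|=\sup_{|c|\le1}\Big\|\sum_lc_lKf_l\Big\|_{\mathcal H}.$$

We define

$$\Omega(\varepsilon)=\sup\{\|F\|_t:\ \|F\|_X\le1,\ \|KF\|\le\varepsilon\},\qquad \Omega_\beta(\varepsilon)=\sup_{0<u\le1}u^{-\beta}\Omega(u\varepsilon),$$

where the first supremum is over families of every size. The condition $\|KF\|\le\varepsilon$ says that $KG_F$ has smaller covariance than the noise. Thus $\Omega$ measures the largest Gaussian component of the noise that can pass for a signal.

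For a mixed norm with $1\le p,q<\infty$, write $|\Phi F|=(\sum_l|\Phi f_l|^2)^{1/2}$ and $P=\max(p,q,2)$. Then

$$\sqrt{2/\pi}\;\big\||\Phi F|\big\|_{p,q}\le\|F\|_X\le\sqrt P\;\big\||\Phi F|\big\|_{p,q}. \tag{4}$$

Indeed, $E\|\Phi G_F\|_{p,q}\ge\|E|\Phi G_F|\|_{p,q}$, and Minkowski's inequality gives $(E\|\Phi G_F\|_{p,q}^P)^{1/P}\le\|(E|\Phi G_F|^P)^{1/P}\|_{p,q}$. In the Besov case, therefore,

$$\|F\|_X\asymp\|\tau\|\quad\text{and}\quad\|F\|_2=|\tau|,\qquad\text{where }\ \tau_\lambda=\Big(\sum_l\theta_\lambda(f_l)^2\Big)^{1/2}. \tag{5}$$

**Examples.** In each example $a\ge0$.

*Example 1. Diagonal problems.* Here $\|Kf\|_{\mathcal H}^2\asymp\sum_j2^{-2ja}|\theta_j|^2$. The two WVDs of Wang (1997) lead to this form, with $a=\alpha+1/2-H$ for an operator of degree $\alpha$.

*Example 2. Rough media.* Here $\|Kf\|_{\mathcal H}\asymp\|\Lambda^{-a}f\|_2$ for a positive self-adjoint operator $\Lambda$. We assume only that $\|\Lambda^\delta f\|_2^2\asymp\sum_j2^{2j\delta}|\theta_j|^2$, with equal domains, for some $\delta>0$, however small.

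For instance, let $Lf=-(cf')'$ on the circle, with $c$ measurable and bounded between two positive constants. Put $\Lambda=(I+L)^{1/2}$ and $K=\Lambda^{-\alpha}$, $\alpha\ge1/2$. The condition on $\Lambda$ holds with $\delta=1$. By interpolation, fractional Gaussian noise gives $a=\alpha+1/2-H$. For $\alpha=2$, a WVD of degree 2 would force the domain of $L$ to be the Sobolev space of order 2, which is false when $c$ has a jump.

*Example 3. Leakage between scales.* Let $(U\theta_{j+1})_k=(\theta_{j+1,2k}+\theta_{j+1,2k+1})/\sqrt2$, let $b>0$, and suppose

$$\|Kf\|_{\mathcal H}^2\asymp|\theta_{-1}|^2+\sum_{j\ge0}2^{-2ja}|\theta_j-2^bU\theta_{j+1}|^2 .$$

This is Example 1 preceded by an operator that mixes each level into the next coarser one. The conditional variances $\varepsilon^2\|K\psi_\lambda\|_{\mathcal H}^{-2}$ keep their order. However, let $f^{(n)}$ have coefficients $2^{-j(b+1/2)}$ at levels $0\le j\le n$ and zero elsewhere. Then $\|Kf^{(n)}\|_{\mathcal H}\asymp2^{-n(a+b)}\to0$. Hence no $\theta_{jk}$ with $j\ge0$ has an unbiased linear estimate of finite variance, and there are no vaguelette coefficients to shrink.

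## 4 Main Results

A space $X$ is called K-convex if there is a constant $k_X$ such that

$$E\Big\|\sum_lg_l\,E(g_lD)\Big\|_X^2\le k_X^2\,E\|D\|_X^2$$

for all finite sets of independent standard normal $g_l$ and all $X$-valued $D$ on the same probability space. Every Banach space of type greater than 1 is K-convex, and $k_X\le C\log(n+1)$ for every norm in dimension $n$ [Pisier (1982; 1989, chapter 2)].

**Theorem 1** *For every $X$, $K$ and $\varepsilon>0$,*

$$R(\varepsilon)\ge c\,\Omega(\varepsilon)^2,$$

*where $c>0$ depends only on $t$. Suppose further that one of the following holds.*

*(i) $X$ has a mixed norm with $1<p,q<\infty$, and $p_*=\min(p,q,2)$.*

*(ii) $X$ is K-convex, and $p_*=1$.*

*Then for $1-p_*/t<\beta\le1$,*

$$R(\varepsilon)\le C\,\Omega_\beta(\varepsilon)^2 .$$

*In case (i), $C$ depends only on $p,q,t,\beta$. In case (ii), $C\le C(t,\beta)\,k_X^2$.*

**Corollary 1** *Assume (i) or (ii), and let $1-p_*/t<r\le1$.*

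*(a) $R(\varepsilon)=O(\varepsilon^{2r})$ as $\varepsilon\to0$ if and only if, for some $A$ and all finite families $F$,*

$$\|F\|_t\le A\,\|KF\|^r\,\|F\|_X^{1-r}. \tag{6}$$

*(b) Suppose that $\phi=\Omega$ or $\phi=R^{1/2}$ satisfies $\phi(u\varepsilon)\le Au^r\phi(\varepsilon)$ for all $u,\varepsilon\in(0,1]$. Then $R(\varepsilon)\asymp\Omega(\varepsilon)^2$ for $\varepsilon\le1$.*

*(c) If the condition of (b) holds and $X=B^\sigma_{p,q}$ with $1<p,q\le2$, then*

$$R(\varepsilon;\mathcal F)\asymp\sup_{\mathcal E}R(\varepsilon;\mathcal E),\qquad\varepsilon\le1,$$

*where $\mathcal E$ ranges over the ellipsoids contained in $\mathcal F$ whose axes are wavelets.*

The threshold on $r$ is needed even for diagonal problems.

**Proposition 1** *Let $t=2$, $1<p=q<2$ and $0<r\le1-p/2$. In Example 1 with $a>0$ and $s=ar/(1-r)$, inequality (6) holds, but $R(\varepsilon)\ge c\,(\varepsilon^2\log(1/\varepsilon))^r$ for small $\varepsilon$.*

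We next construct an estimate in the finite model

$$y=\theta+\varepsilon z\in\mathbb R^n,\qquad Ez=0,\qquad \operatorname{Cov}(z)=\Gamma\succ0, \tag{7}$$

with $t=2$ and a Besov norm with $1<p,q<\infty$. For Gaussian $z$, this is model (1) on the span of $n$ wavelets on which $K$ is injective, and $\|Kf\|_{\mathcal H}^2=\theta^\top\Gamma^{-1}\theta$.

Fix $1/p_*<\gamma<1$ and put $m=p_*(2\gamma-1)/(\gamma p_*-1)\ge2$. Let $W=\varepsilon\Gamma^{1/2}$, with columns $w_\lambda$. For a matrix $T\succeq0$ define

$$\tau_\lambda(T)=|T^\gamma w_\lambda|,\qquad J(T)=\operatorname{tr}\{WT(I+T)^{-1}W\},$$

and let

$$S=\max\{J(T):\ T\succeq0,\ \|\tau(T)\|\le1\}. \tag{8}$$

Take a maximizer $T$, write $\tau=\tau(T)$, and define $\nu$ by (2). Let $M_\rho=WT(T+\rho I)^{-1}W^{-1}$, the Wiener filter for the prior covariance $WTW/\rho$. For $d\in\mathbb R^n$ put

$$Q_\lambda(d)^2=\int_0^\infty\rho^{2\gamma-1}(M_\rho d)_\lambda^2\,d\rho,\qquad \Psi(d)=\frac{|M_1d|}{\sqrt S}+\|Q(d)/\tau\|_{L^m(\nu)} .$$

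Then $\Psi$ is a seminorm. The estimate $\hat\theta$ is the minimizer of least Euclidean norm of the convex function

$$\theta\mapsto\|\theta\|+\Psi(y-\theta).$$

**Theorem 2** *Problem (8) maximizes a concave function over a compact convex set. If $(E|h^\top z|^m)^{1/m}\le B(h^\top\Gamma h)^{1/2}$ for all $h$, then*

$$E|\hat\theta-\theta|^2\le C\,S\,(\|\theta\|^2+B^2)\qquad\text{for all }\theta .$$

*If $z$ is Gaussian and $1-1/(2\gamma)<\beta\le1$, then*

$$c\,\Omega(\varepsilon)^2\le R(\varepsilon)\le C\,S\le C'\,\Omega_\beta(\varepsilon)^2 .$$

*The constants depend only on $p,q,\gamma,\beta$.*

**Theorem 3** *Let $t=2$ and $X=B^\sigma_{p,q}$ with $1<p\le2$, $1\le q<\infty$ and $s>0$.*

*(a) In Example 2, if $\sigma>(2/p-1)(a+1/2)$, then $R(\varepsilon)\asymp\varepsilon^{2\sigma/(\sigma+a+1/2)}$ as $\varepsilon\to0$.*

*(b) In Example 3, let $r=(\sigma-b)/(\sigma+a)$. If $1-p/2<r<2b$, then $R(\varepsilon)\asymp\varepsilon^{2r}$ as $\varepsilon\to0$.*

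**Remark 1.** With $a=\alpha+1/2-H$, the rate in Theorem 3(a) is that of Wang (1997). The condition $r>1-p/2$ becomes $\sigma>(2/p-1)(\alpha+1-H)$, which his smoothness assumption implies. Under an ellipticity condition corresponding to $\delta=a/2$, Cohen, Hoffmann and Reiss (2004) obtained rates of this form for white noise, up to a logarithm. In Theorem 3(b), the condition $r<2b$ is equivalent to $r<\sigma/(\sigma+a+1/2)$. There the marginal variances are infinite and the conditional variances predict the wrong exponent.

**Remark 2.** The lower bound in Theorem 1 comes from a Gaussian prior conditioned to lie in $\mathcal F$. Such priors are therefore least favorable up to constants in the regular zone, even when linear estimates miss the rate. Corollary 1(c) is a version of the hardest subproblem principle of Donoho, Liu and MacGibbon (1990) that needs no diagonalization.

**Remark 3.** For direct data and $p\le\min(q,2)$, the threshold $1-p/t$ is the familiar boundary between dense and sparse cases [Donoho et al. (1995)]. The logarithm in Proposition 1 is the known sparse one [Johnstone and Paul (2014)]. We do not characterize the risk at or below the threshold. For $p$ or $q$ equal to $1$ or $\infty$, case (ii) applies in dimension $n$, with threshold $1-1/t$ and a factor $\log^2(n+1)$.

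**Remark 4.** Every $\beta\in(1-p_*/2,1]$ is allowed in Theorem 2 for $\gamma$ close to $1/p_*$. So $S$ has the order of the minimax risk, and $\hat\theta$ attains it, whenever $\Omega_\beta\le A\Omega$. The constants do not involve $n$ or $\Gamma$. By hypercontractivity, the moment condition also covers noise in a fixed Wiener chaos, such as the Rosenblatt noise of Taqqu (1975). The estimate uses the noise covariance and the Besov indices, and we make no claim of adaptation.

## 5 Proofs

By scaling, if $\|F\|_X\le M$ with $M\ge1$ and $\|KF\|\le u\varepsilon$ with $u\le1$, then

$$\|F\|_t\le M\,\Omega(u\varepsilon/M)\le M^{1-\beta}u^\beta\,\Omega_\beta(\varepsilon). \tag{9}$$

For a real random variable $\zeta$ we write $[\zeta]_v=(E|\zeta|^v)^{1/v}$.

**Proof of the lower bound in Theorem 1.** Let $\|F\|_X\le1$ and $\|KF\|\le\varepsilon$. We have $E\|G_F\|_t^t\ge\|F\|_t^t$, and by Minkowski's inequality $E\|G_F\|_t^{2t}\le(2t)^t\|F\|_t^{2t}$. The Paley-Zygmund inequality gives

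$$P(\|G_F\|_t\ge\|F\|_t/2)\ge4c_0^2$$

for some $c_0\in(0,1/2]$ depending only on $t$.

Use the prior $f=c_0G_F$. Given $Y$, the vector $(g_l)$ is normal with precision matrix $I+c_0^2\varepsilon^{-2}(\langle Kf_l,Kf_{l'}\rangle)\preceq2I$. So, conditionally on $Y$, $f$ has the law of a sum of two independent terms, one of which is distributed as $c_0G_F/\sqrt2$. That term is symmetric, and $\max(\|v+w\|_t,\|v-w\|_t)\ge\|w\|_t$. Hence every estimate satisfies

$$P\Big(\|\hat f-f\|_t\ge\frac{c_0\|F\|_t}{2\sqrt2}\Big)\ge2c_0^2 .$$

By Markov's inequality $P(f\notin\mathcal F)\le c_0^2$. The same error therefore occurs with probability at least $c_0^2$ at some point of $\mathcal F$. Take the supremum over $F$. ∎

**Proof of the upper bound in Theorem 1.** If $K$ is not injective, then $\Omega$ is bounded away from zero and $\Omega_\beta=\infty$. So assume that $K$ is injective.

*Step 1: reduction to a Bayes estimate.* Let $P_f$ be the law of $Y$. Consider the estimates with values in a fixed closed ball of $L^t$ that contains $\mathcal F$. They form a weakly compact convex subset of the reflexive space $L^2(P_0;L^t)$. Since $P_f\ll P_0$, the risk at $f$ is norm continuous on this set. It is also convex, and hence weakly lower semicontinuous.

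The minimax theorem of Fan (1953) allows the minimum over a compact convex set to be exchanged with the supremum over a convex set, for a function that is convex and lower semicontinuous in the first variable and concave in the second. It therefore suffices to bound $E\|D\|_t^2$, where

$$D=E(f\mid Y)-f$$

and $f$ has an arbitrary finitely supported prior on $\mathcal F$.

The error $D$ lies in a finite-dimensional space, $\|D\|_X\le2$, and $E(D\mid Y)=0$. By (1),

$$\langle KD,h\rangle=\varepsilon\{Z(h)-E(Z(h)\mid Y)\}. \tag{10}$$

Consequently, for $m>2$,

$$[\langle KD,h\rangle]_2\le\varepsilon\|h\|_{\mathcal H},\qquad[\langle KD,h\rangle]_m\le2\sqrt m\,\varepsilon\|h\|_{\mathcal H}. \tag{11}$$

*Step 2: spectral blocks.* Let $(\eta_l)$ be an orthonormal basis of the span of the coordinates of $D$ in the space of square integrable random variables. Put $f_l=E(\eta_lD)$. Then $D=\sum_l\eta_lf_l$ and $f_l\neq0$. After a rotation of the basis, the vectors $Kf_l$ are orthogonal. Write $\|Kf_l\|_{\mathcal H}=\varepsilon\omega_l$. Then

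$$\langle KD,Kf_l\rangle=\varepsilon^2\omega_l^2\eta_l,$$

and (11) gives $0<\omega_l\le1$. For $i\ge0$ define

$$I_i=\{l:2^{-i-1}<\omega_l\le2^{-i}\},\qquad F_i=(f_l)_{l\in I_i},\qquad D_i=\sum_{l\in I_i}\eta_lf_l .$$

Thus $D=\sum_iD_i$ and $\|KF_i\|\le2^{-i}\varepsilon$.

Let $\zeta=\sum_{l\in I_i}c_l\eta_l$ with $|c|=1$. Then $[\zeta]_2=1$. Also $\zeta=\langle KD,h\rangle$ for $h=\sum_lc_l(\varepsilon\omega_l)^{-2}Kf_l$, and $\|h\|_{\mathcal H}\le2^{i+1}/\varepsilon$. By (11), $[\zeta]_m\le2^{i+2}\sqrt m$. Put $\kappa=m/(m-2)$. Interpolation between these two moments gives

$$[\zeta]_v\le C\,2^{i\kappa(1-2/v)},\qquad2\le v\le m, \tag{12}$$

with $C$ depending only on $m$. We take $m>t$, and in case (i) also $m>p_*'$, the exponent conjugate to $p_*$.

*Step 3: the norm of a block.* We claim that

$$\|F_i\|_X\le C\,2^{i\kappa(2/p_*-1)}. \tag{13}$$

In case (i), $\Phi_jf_l(x)=E\{\eta_l\,\Phi_jD(x)\}$. Hölder's inequality and (12) with $v=p_*'$ give

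$$\Big(\sum_{l\in I_i}|\Phi_jf_l(x)|^2\Big)^{1/2}=\sup_{|c|=1}E\{\zeta\,\Phi_jD(x)\}\le C\,2^{i\kappa(2/p_*-1)}\,[\Phi_jD(x)]_{p_*}.$$

Since $p/p_*\ge1$ and $q/p_*\ge1$, Minkowski's inequality gives

$$\big\|[\Phi D]_{p_*}\big\|_{p,q}\le(E\|D\|_X^{p_*})^{1/p_*}\le2 .$$

Now (13) follows from (4).

In case (ii), the variables $g_l=Z(Kf_l)/(\varepsilon\omega_l)$ are independent standard normal. By (10), $g_l-E(g_l\mid Y)=\omega_l\eta_l$. Because $E(D\mid Y)=0$, we obtain $E(g_lD)=\omega_lf_l$. K-convexity gives $\|(\omega_lf_l)_{l\in I_i}\|_X\le2k_X$. The contraction principle then gives $\|F_i\|_X\le2^{i+2}k_X$, which implies (13) with $p_*=1$.

*Step 4: the loss of a block.* Apply (12) with $v=t$ to $D_i(x)$ and integrate over $x$. This gives

$$(E\|D_i\|_t^2)^{1/2}\le(E\|D_i\|_t^t)^{1/t}\le C\,2^{i\kappa(1-2/t)}\|F_i\|_t .$$

By (9) and (13), the right side is at most $C\,2^{ie(\kappa)}\Omega_\beta(\varepsilon)$, where

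$$e(\kappa)=\kappa(1-2/t)+\kappa(2/p_*-1)(1-\beta)-\beta .$$

We have $e(1)=(2/p_*)(1-p_*/t-\beta)<0$. Choose $m$ so large that $e(\kappa)<0$, and sum over $i$. ∎

**Proof of Corollary 1.** (a) By homogeneity, (6) is equivalent to $\Omega(\varepsilon)\le A\varepsilon^r$ for all $\varepsilon>0$. This gives $\Omega_r(\varepsilon)\le A\varepsilon^r$, so the upper bound applies. The converse follows from the lower bound, because $R$ is bounded.

(b) If $\phi=\Omega$, then $\Omega_r\le A\Omega$ and the claim is immediate. If $\phi=R^{1/2}$, choose $\beta\in(1-p_*/t,r)$. Split the supremum defining $\Omega_\beta$ at $u_0$, and use $\Omega\le C\phi$ for $u\le u_0$. Then

$$\phi(\varepsilon)\le Cu_0^{-\beta}\Omega(\varepsilon)+CAu_0^{r-\beta}\phi(\varepsilon).$$

For small $u_0$ the last term is at most $\phi(\varepsilon)/2$.

(c) Let $F\neq0$ satisfy $\|F\|_X\le1$ and $\|KF\|\le\varepsilon$. Define $\tau$ by (5), and let $\nu$ be the weights (2) of $\bar\tau=\tau/\|\tau\|$. Let $\mathcal E$ consist of the $\theta$ that vanish off the support of $\tau$ and satisfy $\|\theta/\bar\tau\|_{L^2(\nu)}\le1$. By (3), $\mathcal E\subset\mathcal F$. In the Hilbert space with unit ball $\mathcal E$, the family $F$ has norm $\|\tau\|\le\sqrt{\pi/2}$. The lower bound of Theorem 1 gives $R(\varepsilon;\mathcal E)\ge c\|F\|_t^2$. Take the supremum over $F$ and use (b). The reverse inequality holds because $\mathcal E\subset\mathcal F$. ∎

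**Proof of Proposition 1.** Let $\|F\|_X\le1$ and $\|KF\|\le\varepsilon$. With $\tau$ as in (5), we have $\sum_\lambda2^{jsp}\tau_\lambda^p\le C$ and $\tau_\lambda\le C\min(\varepsilon2^{ja},2^{-js})$. Hence

$$\|F\|_2^2\le C\sup_j2^{-jsp}\min(\varepsilon2^{ja},2^{-js})^{2-p}\le C\varepsilon^{2r}.$$

The last step uses $a(2-p)\ge sp$, which is the condition $r\le1-p/2$. This proves (6).

The $2^j$ functions $2^{-js}\psi_{jk}$ belong to $\mathcal F$. Their pairwise Kullback-Leibler divergences are at most $C\varepsilon^{-2}2^{-2j(s+a)}$. Take the least $j\ge4$ for which this is at most $j/4$. Then $2^{-j(s+a)}\asymp\varepsilon\sqrt{\log(1/\varepsilon)}$, and Fano's lemma gives $R(\varepsilon)\ge c\,2^{-2js}$. ∎

**Proof of Theorem 2.**

*Step 1: convexity.* Since $1<2\gamma<2$,

$$T^{2\gamma}=c_\gamma\int_0^\infty\rho^{2\gamma-2}\{T-\rho I+\rho^2(T+\rho I)^{-1}\}\,d\rho . \tag{14}$$

The expression in braces equals $T^2(T+\rho I)^{-1}$. Matrix inversion is convex, so $\tau_\lambda(T)^2$ is convex and $J$ is concave. The function $\tau_\lambda(T)^{1/\gamma}$ is nonnegative, homogeneous of degree one and has convex sublevel sets. Hence it is convex and subadditive. Therefore $\chi(T)=\|\tau(T)\|^{1/\gamma}$ is convex, being a mixed norm of these functions with exponents $\gamma p,\gamma q>1$.

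The feasible set is compact because $W$ is invertible. Since $J$ increases strictly along rays, a maximizer satisfies $\chi(T)=1$.

*Step 2: a stability inequality.* We show that

$$|d|\le C\sqrt S\,\{\|d\|+\Psi(d)\}\qquad\text{for all }d\in\mathbb R^n. \tag{15}$$

Let $x=W^{-1}d$ and $T_h=T+hxx^\top$. A dot denotes the right derivative at $h=0$. In (14), evaluated as a quadratic form at $w_\lambda$, the integrand is convex in $h$. We may therefore differentiate under the integral by monotone convergence. With $v(\rho)=(M_\rho d)_\lambda$ this gives

$$(\tau_\lambda^2)^{\boldsymbol\cdot}=c_\gamma\int_0^\infty\rho^{2\gamma-2}\{d_\lambda^2-(d_\lambda-v(\rho))^2\}\,d\rho .$$

The term in braces is at most $\min(d_\lambda^2,2|d_\lambda v(\rho)|)$. Use the first bound below $\rho_0$, and the second bound with the Cauchy-Schwarz inequality above $\rho_0$. Then

$$(\tau_\lambda^2)^{\boldsymbol\cdot}\le C\{d_\lambda^2\rho_0^{2\gamma-1}+|d_\lambda|Q_\lambda(d)\rho_0^{\gamma-1}\}.$$

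Optimizing over $\rho_0$ gives

$$(\tau_\lambda^2)^{\boldsymbol\cdot}\le C|d_\lambda|^{1/\gamma}Q_\lambda(d)^{2-1/\gamma}.$$

If $\tau_\lambda=0$, subadditivity gives $\tau_\lambda(T_h)=O(h^\gamma)$. Such coordinates change $\|\tau(T_h)\|^q$ by $o(h)$, because $\gamma p>1$ and $\gamma q>1$. The chain rule, Hölder's inequality and (3) now yield

$$\dot\chi=\frac1{2\gamma}\sum_{\tau_\lambda>0}\nu_\lambda\frac{(\tau_\lambda^2)^{\boldsymbol\cdot}}{\tau_\lambda^2}\le C\|d/\tau\|_{L^{p_*}(\nu)}^{1/\gamma}\|Q(d)/\tau\|_{L^m(\nu)}^{2-1/\gamma}\le C\{\|d\|+\Psi(d)\}^2 .$$

Here we used $1/(\gamma p_*)+(2-1/\gamma)/m=1$.

The matrix $T_h/\chi(T_h)$ is feasible, so the right derivative of $J(T_h/\chi(T_h))$ at zero is nonpositive. That is,

$$|W(I+T)^{-1}x|^2\le\dot\chi\,\operatorname{tr}\{WT(I+T)^{-2}W\}.$$

The trace lies in $(0,S]$ and the left side is $|d-M_1d|^2$. Since $|M_1d|\le\sqrt S\,\Psi(d)$, (15) follows.

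*Step 3: the risk.* The definition of $\hat\theta$ and the triangle inequality give

$$\|\hat\theta-\theta\|+\Psi(\hat\theta-\theta)\le2\{\|\theta\|+\Psi(\varepsilon z)\}.$$

The vector $W^{-1}\varepsilon z$ has identity covariance. Hence

$$E|M_1\varepsilon z|^2=\operatorname{tr}\{WT^2(I+T)^{-2}W\}\le S,$$

$$EQ_\lambda(\varepsilon z)^2=\int_0^\infty\rho^{2\gamma-1}|T(T+\rho I)^{-1}w_\lambda|^2\,d\rho=c_\gamma'\tau_\lambda^2 .$$

The moment condition and Minkowski's inequality give $[Q_\lambda(\varepsilon z)]_m\le CB\tau_\lambda$. Since $m\ge2$ and $B\ge1$, it follows that $E\Psi(\varepsilon z)^2\le CB^2$. With (15) this proves the risk bound. For Gaussian $z$ we may take $B=\sqrt m$, so $R\le CS$.

*Step 4: comparison with the modulus.* Let $\Pi_0$ be the spectral projection of $T$ on $(1/2,\infty)$. For $i\ge1$ let $\Pi_i$ be the one on $(2^{-i-1},2^{-i}]$. Let $F_i$ be the family of columns of $W\Pi_i$. Then $\|KF_i\|\le\varepsilon$. Moreover $|\Pi_iw_\lambda|\le2^{(i+1)\gamma}\tau_\lambda$, so $\|F_i\|_X\le C2^{i\gamma}$ by (5). By (9),

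$$S\le\sum_i2^{-i}\|F_i\|_2^2\le C\,\Omega_\beta(\varepsilon)^2\sum_i2^{-i+2i\gamma(1-\beta)} .$$

The series converges because $\beta>1-1/(2\gamma)$. The remaining inequality is the lower bound of Theorem 1. ∎

**Proof of Theorem 3.** For the upper bounds we may replace $q$ by $\max(p,q)$, which enlarges the ball and makes $p_*=p$. In both parts the claimed exponent exceeds $1-p/2$. By Theorem 1 it is therefore enough to find the order of $\Omega$. Let $\|F\|_X\le1$ and $\|KF\|\le\varepsilon$. We now write $\theta_\lambda\in\mathbb R^N$ for the vector of coefficients of the family, so that $\tau_\lambda=|\theta_\lambda|$ and $|\tau_j|_p\le C2^{-js}$.

(a) Let $\Pi_j$ be the spectral projection of $\Lambda$ on $[0,M2^j]$, and put $y_\lambda=(\langle f_l,\Pi_j\psi_\lambda\rangle)_l$. Since $\|\Lambda^a\Pi_j\psi_\lambda\|_2\le(M2^j)^a$,

$$|y_\lambda|\le\varepsilon_j:=C\varepsilon(M2^j)^a .$$

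For each $f\in L^2$, the bound $\|\Lambda^\delta\psi\|_2\le C2^{j\delta}\|\psi\|_2$ on level $j$ and the spectral theorem give

$$\sum_{j,k}\langle f,(I-\Pi_j)\psi_{jk}\rangle^2\le C\sum_j2^{2j\delta}\|\Lambda^{-\delta}(I-\Pi_j)f\|_2^2\le CM^{-2\delta}\|f\|_2^2 .$$

Fix $M$ so that the last constant is at most $1/8$. Then $\sum_\lambda|\theta_\lambda-y_\lambda|^2\le\|F\|_2^2/8$. If $\tau_\lambda>2\varepsilon_j$, then $|\theta_\lambda-y_\lambda|\ge\tau_\lambda/2$. These indices therefore contribute at most half of $\|F\|_2^2$, and

$$\|F\|_2^2\le2\sum_\lambda\min(\tau_\lambda^2,4\varepsilon_j^2)\le C\sum_j\min(2^j\varepsilon_j^2,\ 2^{-jsp}\varepsilon_j^{2-p}).$$

The first entry of the minimum grows geometrically in $j$. The second decays geometrically by the assumption on $\sigma$. They have the same order when $2^{-j(\sigma+a+1/2)}\asymp\varepsilon$, and this order is $2^{-2j\sigma}$. This gives the upper bound.

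For the lower bound take the same $j$. For small $c_1$, the spectral subspace of $\Lambda$ on $[0,c_12^j]$ has dimension at most $2^{j-1}$. Otherwise it would contain a nonzero $f$ orthogonal to all levels below $j-1$, and such an $f$ satisfies $\|\Lambda^\delta f\|_2\ge c\,2^{j\delta}\|f\|_2$. Hence level $j$ contains $2^{j-1}$ orthonormal functions orthogonal to this subspace. Let $F$ consist of these functions multiplied by $2^{-j(\sigma+1/2)}$. Bessel's inequality gives $\tau_{jk}\le2^{-j(\sigma+1/2)}$, so $\|F\|_X\le C$. Also $\|KF\|\le C\varepsilon$ and $\|F\|_2^2=2^{-2j\sigma-1}$.

(b) Put $\xi_j=\theta_j-2^bU\theta_{j+1}$. For $j,n\ge0$,

$$\theta_j=\sum_{i=0}^{n-1}2^{bi}U^i\xi_{j+i}+2^{bn}U^n\theta_{j+n}.$$

The rows of $U^i$ are unit vectors, so each coordinate of the sum has length at most $C\varepsilon2^{ja+n(a+b)}$. The operator $U$ has norm $2^{1/2-1/p}$ on $\ell^p$, so the last term has $\ell^p$ norm at most $C2^{-js-n(\sigma-b)}$.

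Let $\tau_{j(k)}$ be the $k$th largest entry of $\tau_j$. Put $x=\varepsilon2^{ja}$ and $v=k^{-1/p}2^{-js}$. We have $\tau_{j(k)}\le Cv$ and, for every $n\ge0$,

$$\tau_{j(k)}\le C\{x\,2^{n(a+b)}+v\,2^{-n(\sigma-b)}\}.$$

Use the first bound if $v\le x$. Otherwise choose $n$ with $2^{n(\sigma+a)}\asymp v/x$. In both cases $\tau_{j(k)}\le Cx^rv^{1-r}$. Since $2(1-r)/p<1$, summing over $k\le2^j$ gives

$$|\tau_j|^2\le C\varepsilon^{2r}2^{j\{1+2ar-(1-r)(2\sigma+1)\}}=C\varepsilon^{2r}2^{j(r-2b)} .$$

This is summable in $j$, and level $-1$ contributes at most $C\varepsilon^2$. So $\Omega(\varepsilon)\le C\varepsilon^r$ for $\varepsilon\le1$.

Finally, the function $f^{(n)}$ of Example 3 has $\|f^{(n)}\|_2\ge1$, $\|f^{(n)}\|_X\asymp2^{n(\sigma-b)}$ and $\|Kf^{(n)}\|_{\mathcal H}\asymp2^{-n(a+b)}$. Normalize it in $X$ and take $2^{-n(\sigma+a)}\asymp\varepsilon$. This gives $\Omega(\varepsilon)\ge c\,\varepsilon^r$. ∎

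## REFERENCES

Benhaddou, R., Kulik, R., Pensky, M. and Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. J. Statist. Plann. Inference **148**, 1-19.

Cohen, A., Hoffmann, M. and Reiss, M. (2004). Adaptive wavelet Galerkin methods for linear inverse problems. SIAM J. Numer. Anal. **42**, 1479-1501.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. Ann. Statist. **22**, 238-270.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. Appl. Comput. Harmon. Anal. **2**, 101-126.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? J. Roy. Statist. Soc. B **57**, 301-369.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. Ann. Statist. **19**, 668-701.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. Ann. Statist. **18**, 1416-1437.

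Fan, K. (1953). Minimax theorems. Proc. Nat. Acad. Sci. U.S.A. **39**, 42-47.

Johnstone, I. M. and Paul, D. (2014). Adaptation in some linear inverse problems. Stat **3**, 187-199.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. J. Roy. Statist. Soc. B **59**, 319-351.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. **46**, 1603-1629.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. Electron. J. Statist. **14**, 458-502.

Lieb, E. H. and Thirring, W. E. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In Studies in Mathematical Physics, 269-303. Princeton University Press.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Trans. Inform. Theory **69**, 1244-1260.

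Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. Ann. Statist. **52**, 2816-2850.

Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

Pinsker, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. Problems Inform. Transmission **16**, 120-133.

Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. Ann. Math. **115**, 375-392.

Pisier, G. (1989). The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. Ann. Statist. **42**, 2557-2585.

Taqqu, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z. Wahrsch. Verw. Gebiete **31**, 287-302.

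Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. J. Statist. Plann. Inference **64**, 45-55.
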